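\documentclass[a4paper,12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\renewcommand{\thesection}{\Roman{section}}

\newcommand{\rT}{\mathrm{T}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mA}{\mathbb{A}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{\Large\bf Stationarity Conditions for Linear Coherent Quantum Filters from a Midpoint Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with mean square optimal coherent filtering for a stable linear quantum plant. The filter is a stable physically realizable (PR) linear quantum system whose dimensions, feedthrough matrix and nonsingular commutation matrix are fixed. Vladimirov and Petersen characterized the stationary points of this problem by four matrix equations, which they obtained by differentiating a Lagrange function. We give a short self-contained proof of their theorem from one exact identity for the difference between the costs of two filters. The identity uses coordinates, built from the midpoint of the two filters, in which the PR constraints are linear. Necessity and sufficiency are both read off from its coefficients. No Gramian or constraint is differentiated, and the Lagrange multiplier rule is not used.
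\end{abstract}

\section{Introduction}

A quantum system can be tracked without being measured if its output field drives a second quantum system, whose variables then become correlated with those of the first. The second system is called a coherent quantum filter. Unlike the coefficients of a classical Kalman filter, those of a linear coherent filter cannot be chosen freely. They have to describe an open quantum harmonic oscillator, and this is expressed by two physical realizability (PR) conditions, one quadratic and one linear \cite{JNP,NJP}. The coherent quantum filtering (CQF) problem asks for a stable PR filter with the least steady-state mean square error. The main theorem of Vladimirov and Petersen \cite[Theorem~1]{VP13} describes its stationary points by four equations involving two Gramians and two Lagrange multipliers.

The proof in \cite{VP13} has three layers. Three Fr\'echet derivatives of the cost are taken from \cite[Lemma~2]{VP10}. They are converted by the chain rule into four derivatives of a Lagrange function. The multiplier rule, whose regularity hypothesis is left implicit, then links these to the constrained problem. For the related feedback problem, \cite{VP10} replaces the multiplier rule by a further chain rule through a quadratic parameterization of the PR systems, followed by a splitting into Hamiltonian and skew-Hamiltonian parts; see also \cite[Theorem~2]{VP20}. A third route, by perturbation of the unitary system-field evolution, is applied in \cite{V15} to a variant of the CQF problem with a fixed noise gain.

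Here we compare two filters at a finite distance from each other. The increment of a quadratic map equals its linearization at the midpoint, with no remainder. We use this to choose coordinates in which the PR filters form a linear subspace, and to write the increment of the cost exactly in those coordinates. The resulting formula has four coefficients. When the two filters coincide, two of the coefficients are, up to sign, the multipliers, and the other two are the residuals of the remaining equations. The theorem then reduces to the fact that a matrix is orthogonal to all symmetric matrices precisely when it is antisymmetric. Thus a single identity replaces the three layers, and the only regularity required of a Gramian is continuity.

The theorem is that of \cite{VP13}, and the individual devices below are known. Pairing a perturbed Lyapunov equation with its dual is classical \cite{W} and is a step we share with \cite[Lemma~2]{VP10}. Exact cost differences are familiar from linear-quadratic control \cite{K,MT}. The compatibility of midpoints with quadratic constraints is a basic fact of geometric integration \cite[Chapter~IV]{HLW}, and reading a derivative off a continuous slope is an idea of Carath\'eodory \cite{ABD}. The closest earlier argument is the one in \cite[Section~8]{VP10}, which also solves the constraints explicitly. Our contribution is the choice of coordinates (\ref{XY}) and the identity (\ref{main}), which, to our knowledge, have not been used for this problem.

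\section{Physically Realizable Plant and Filter}\label{sec:sys}

We use the setting and notation of \cite{VP13}. Let $\mA_q$ be the space of real antisymmetric matrices of order $q$. For real matrices, $\bra M,N\ket:=\mathrm{Tr}(M^{\rT}N)$, and $\|\cdot\|$ is the associated norm, extended to tuples of matrices. The plant, with $n$ variables $x$ and $p$ outputs $y$, and the filter, with $q$ variables $\xi$ and $r$ outputs $\eta$, obey the quantum stochastic differential equations
\begin{align}
\label{plant}
 \rd x&=Ax\,\rd t+B\,\rd w, & \rd y&=Cx\,\rd t+D\,\rd w,\\
\label{filter}
 \rd\xi&=a\xi\,\rd t+b\,\rd\omega+e\,\rd y, & \rd\eta&=c\xi\,\rd t+d\,\rd\omega
\end{align}
with constant real coefficients. The noises $w$, $\omega$ are independent vacuum quantum Wiener processes of even dimensions $m_1$, $m_2$, with Ito matrices $I_{m_k}+iJ_k$, where $J_k\in\mA_{m_k}$ is the canonical symplectic matrix. The plant is a given PR system with $A$ Hurwitz, the matrix $d$ is fixed, and
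\begin{equation}\label{DD}
 DD^{\rT}=I_p,\qquad dd^{\rT}=I_r .
\end{equation}
The commutation relations $[\xi,\xi^{\rT}]=2i\Theta_2$ are specified by a fixed nonsingular matrix $\Theta_2\in\mA_q$.

We identify the filter with the quadruple
\[
 u:=(a,b,c,e)\in\mR^{q\times q}\times\mR^{q\times m_2}\times\mR^{r\times q}\times\mR^{q\times p}.
\]
It is \emph{stable} if $a$ is Hurwitz, which is an open condition. With $\Delta:=DJ_1D^{\rT}\in\mA_p$, it is \emph{PR} if
\begin{align}
\label{PR1}
 a\Theta_2+\Theta_2a^{\rT}+bJ_2b^{\rT}+e\Delta e^{\rT}&=0,\\
\label{PR2}
 \Theta_2c^{\rT}+bJ_2d^{\rT}&=0 .
\end{align}

\section{Coherent Quantum Filtering Problem}\label{sec:problem}

The estimation error is $\cZ:=Fx-Gc\xi$, where $F\in\mR^{s\times n}$ and $G\in\mR^{s\times r}$ are given. Stacking $x,\xi$ into $\cX$ and $w,\omega$ into $\cW$ turns (\ref{plant}), (\ref{filter}) into $\rd\cX=\cA\cX\rd t+\cB\rd\cW$, with $\cZ=\cC\cX$ and
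\begin{equation}\label{ABC}
 \cA:=\begin{bmatrix}A&0\\ eC&a\end{bmatrix},\qquad
 \cB:=\begin{bmatrix}B&0\\ eD&b\end{bmatrix},\qquad
 \cC:=\begin{bmatrix}F&-Gc\end{bmatrix}.
\end{equation}
For a stable filter, $\cA$ is Hurwitz, so no two of its eigenvalues sum to zero. The Lyapunov equations
\begin{align}
\label{P}
 \cA P+P\cA^{\rT}+\cB\cB^{\rT}&=0,\\
\label{Q}
 \cA^{\rT}Q+Q\cA+\cC^{\rT}\cC&=0
\end{align}
are therefore nonsingular linear systems for the Gramians $P$, $Q$. Their solutions are symmetric by uniqueness, and continuous in $u$ by Cramer's rule. Put $H:=QP$. The blocks $(\cdot)_{jk}$ of these matrices are numbered as those of $\cA$.

The CQF problem \cite[Section~IV]{VP13} is
\begin{equation}\label{CQF}
 \cE:=\tfrac12\bra\cC^{\rT}\cC,P\ket\longrightarrow\min
 \quad\text{over stable PR filters}.
\end{equation}
For such filters, $\cE$ is the steady-state expectation of $\cZ^{\rT}\cZ/2$, but the formula defines $\cE$ for every stable filter. A \emph{stationary point} of (\ref{CQF}) is a stable PR filter $u$ at which the cost has no first-order variation along the constraint set:
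\begin{equation}\label{stat}
 \cE(\wt u)-\cE(u)=o(\|\wt u-u\|)
 \quad\text{as $\wt u\to u$ through PR filters}.
\end{equation}
Stationarity can also be defined through a Lagrange function. Section~\ref{sec:lag} proves the theorem for that definition as well.

\section{Midpoint Coordinates for Filter Matrices}\label{sec:coord}

Fix a filter $u$ and let $\wt u$ be a variable one. For a matrix $f$ depending on the filter, $f$ and $\wt f$ denote its values at $u$ and $\wt u$, and
\[
 \delta f:=\wt f-f,\qquad \bar f:=(f+\wt f)/2
\]
are the finite increment and the midpoint. The symbol $\delta$ acts only on the letter or bracket that follows it. Substituting $\bar f\pm\delta f/2$ for $\wt f$ and $f$ shows that, for any constant matrix $K$,
\begin{equation}\label{mid}
 \delta(fKf^{\rT})=\delta f\,K\bar f^{\rT}+\bar fK\,\delta f^{\rT}.
\end{equation}

We describe $\wt u$ by the coordinates $z:=(X,Y,\delta b,\delta e)$, where
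\begin{equation}\label{XY}
 X:=\delta a\,\Theta_2+\delta b\,J_2\bar b^{\rT}+\delta e\,\Delta\bar e^{\rT},
 \qquad
 Y:=\Theta_2\,\delta c^{\rT}+\delta b\,J_2d^{\rT}.
\end{equation}
As $\Theta_2$ is nonsingular, these equations can be solved for $\delta a$, $\delta c$, whatever $z$ is. Hence $\delta u\mapsto z$ is a bijection which fixes the origin and is polynomial in both directions. In particular, $\|z\|$ and $\|\delta u\|$ are within constant factors of each other near the origin.

By (\ref{mid}) and the antisymmetry of $\Theta_2$, $J_2$, $\Delta$, the increments of the left-hand sides of (\ref{PR1}) and (\ref{PR2}) are $X-X^{\rT}$ and $Y$. So, if $u$ is PR, then
\begin{equation}\label{flat}
 \wt u\text{ is PR}\quad\Longleftrightarrow\quad X=X^{\rT},\ \ Y=0 .
\end{equation}

\section{Conditions of Stationarity}\label{sec:stat}

The next lemma expresses the cost in these coordinates. The Gramian $Q$ in it is always that of the fixed filter $u$.

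\begin{lem}\label{lem:main}
Any two stable filters $u$, $\wt u$, whether PR or not, satisfy
\begin{equation}\label{main}
 \delta\cE=-\bra\wh\Xi,X\ket-\bra\wh\Gamma,Y\ket+\bra U,\delta b\ket+\bra V,\delta e\ket ,
\end{equation}
where the matrices $\wh\Xi$, $\wh\Gamma$, $U$, $V$ are defined by
\begin{align}
\label{Xi}
 \wh\Xi\Theta_2&=(Q\wt P)_{22},\\
\label{Gamma}
 -\wh\Gamma^{\rT}\Theta_2&=G^{\rT}G\bar c\wt P_{22}-G^{\rT}F\wt P_{12},\\
\label{U}
 U&=Q_{22}\bar b-\wh\Xi\bar bJ_2-\wh\Gamma dJ_2,\\
\label{V}
 V&=(Q\wt P)_{21}C^{\rT}+Q_{21}BD^{\rT}+Q_{22}\bar e-\wh\Xi\bar e\Delta .
\end{align}
\end{lem}

The lemma is proved in the Appendix by subtracting two Lyapunov equations. Letting the two filters merge gives the theorem.

\begin{thm}[Vladimirov and Petersen \cite{VP13}]\label{thm:main}
In the setting of Sections~\ref{sec:sys} and~\ref{sec:problem}, a stable filter $u$ is a stationary point of the problem (\ref{CQF}) if and only if it is PR and, for some $\Xi\in\mA_q$ and $\Gamma\in\mR^{q\times r}$,
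\begin{align}
\label{ea}
 H_{22}&=\Xi\Theta_2,\\
\label{eb}
 Q_{22}b&=\Xi bJ_2+\Gamma dJ_2,\\
\label{ec}
 G^{\rT}GcP_{22}-G^{\rT}FP_{12}&=-\Gamma^{\rT}\Theta_2,\\
\label{ee}
 H_{21}C^{\rT}+Q_{21}BD^{\rT}+Q_{22}e&=\Xi eDJ_1D^{\rT}.
\end{align}
\end{thm}

\begin{proof}
Both sides of the equivalence require $u$ to be PR, so assume that it is. The matrices $\wh\Xi$, $\wh\Gamma$, $U$, $V$ are continuous in $\wt u$. Denote their values at $\wt u=u$ by $\Xi_0$, $\Gamma_0$, $U_0$, $V_0$. Then (\ref{main}) gives
\begin{equation}\label{lin}
 \delta\cE=-\bra\Xi_0,X\ket-\bra\Gamma_0,Y\ket+\bra U_0,\delta b\ket+\bra V_0,\delta e\ket+o(\|z\|).
\end{equation}
All filters near $u$ are stable, and the PR ones fill a neighbourhood of the origin in the linear subspace (\ref{flat}). So (\ref{stat}) holds if and only if the linear part of (\ref{lin}) vanishes for $Y=0$, all symmetric $X$ and all $\delta b$, $\delta e$. This means that
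\begin{equation}\label{crit}
 \Xi_0\in\mA_q,\qquad U_0=0,\qquad V_0=0 .
\end{equation}
Now compare (\ref{ea})--(\ref{ee}) with (\ref{Xi})--(\ref{V}) at $\wt u=u$. Equations (\ref{ea}), (\ref{ec}) say that $\Xi=\Xi_0$, $\Gamma=\Gamma_0$, and (\ref{eb}), (\ref{ee}) then say that $U_0=0$, $V_0=0$. The four equations are thus solvable with $\Xi\in\mA_q$ exactly when (\ref{crit}) holds.
\end{proof}

No existence theorem for multipliers was needed, because $\Xi$ and $\Gamma$ are given explicitly, and uniquely, by (\ref{ea}) and (\ref{ec}). Every local minimizer of (\ref{CQF}) satisfies the equations: there the linear part of (\ref{lin}) is nonnegative on the subspace (\ref{flat}) and hence vanishes on it. As in \cite{VP13}, the theorem makes no assertion that a minimizer exists. The PR property of the plant and the full column rank of $G$, both assumed in \cite{VP13}, play no part in the proof.

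\section{Reduction to the Lagrange Formulation}\label{sec:lag}

For fixed $\Xi\in\mA_q$ and $\Gamma\in\mR^{q\times r}$, the Lagrange function of \cite{VP13} is
\[
 \cL:=\cE+\tfrac12\bra\Xi,\,a\Theta_2+\Theta_2a^{\rT}+bJ_2b^{\rT}+e\Delta e^{\rT}\ket
 +\bra\Gamma,\,\Theta_2c^{\rT}+bJ_2d^{\rT}\ket .
\]
Its last two terms have the increments $\frac12\bra\Xi,X-X^{\rT}\ket=\bra\Xi,X\ket$ and $\bra\Gamma,Y\ket$. The expansion (\ref{lin}) uses only stability, so
\[
 \delta\cL=\bra\Xi-\Xi_0,X\ket+\bra\Gamma-\Gamma_0,Y\ket+\bra U_0,\delta b\ket+\bra V_0,\delta e\ket+o(\|z\|),
\]
where $z$ now ranges over a full neighbourhood of the origin. A stable filter is therefore an unconstrained stationary point of $\cL$ if and only if these four coefficients vanish, which is (\ref{ea})--(\ref{ee}) again. Hence Theorem~\ref{thm:main} also holds when a stationary point of (\ref{CQF}) is understood as a PR stationary point of $\cL$ for some $\Xi$, $\Gamma$, and the matrices $\Xi$, $\Gamma$ in the theorem are the multipliers of \cite{VP13}.

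\section*{Appendix: Proof of Lemma~\ref{lem:main}}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

Subtract (\ref{P}) for $u$ from (\ref{P}) for $\wt u$. By (\ref{mid}), the result is
\[
 \cA\,\delta P+\delta P\,\cA^{\rT}+W+W^{\rT}=0,
 \qquad W:=\delta\cA\,\wt P+\delta\cB\,\bar\cB^{\rT}.
\]
Taking the inner product with $Q$ and using (\ref{Q}) gives $\bra\cC^{\rT}\cC,\delta P\ket=2\bra Q,W\ket$. Hence, by (\ref{mid}) again,
\[
 \delta\cE
 =\tfrac12\bra\cC^{\rT}\cC,\delta P\ket+\tfrac12\bra\delta(\cC^{\rT}\cC),\wt P\ket
 =\bra Q\wt P,\delta\cA\ket+\bra Q\bar\cB,\delta\cB\ket+\bra\bar\cC\wt P,\delta\cC\ket .
\]
From (\ref{ABC}),
\[
 \delta\cA=\begin{bmatrix}0&0\\ \delta e\,C&\delta a\end{bmatrix},\qquad
 \delta\cB=\begin{bmatrix}0&0\\ \delta e\,D&\delta b\end{bmatrix},\qquad
 \delta\cC=\begin{bmatrix}0&-G\,\delta c\end{bmatrix}.
\]
Inserting these and using $DD^{\rT}=I_p$ with the definitions (\ref{Xi}), (\ref{Gamma}), we obtain
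\begin{align}
\nonumber
 \delta\cE={}&\bra\wh\Xi\Theta_2,\delta a\ket-\bra\wh\Gamma^{\rT}\Theta_2,\delta c\ket+\bra Q_{22}\bar b,\delta b\ket\\
\label{blocks}
 &+\bra(Q\wt P)_{21}C^{\rT}+Q_{21}BD^{\rT}+Q_{22}\bar e,\,\delta e\ket .
\end{align}
By (\ref{XY}) and the antisymmetry of $\Theta_2$, $J_2$, $\Delta$, the first two terms are
\begin{align*}
 \bra\wh\Xi\Theta_2,\delta a\ket
 &=-\bra\wh\Xi,\delta a\,\Theta_2\ket
 =-\bra\wh\Xi,X\ket-\bra\wh\Xi\bar bJ_2,\delta b\ket-\bra\wh\Xi\bar e\Delta,\delta e\ket,\\
 -\bra\wh\Gamma^{\rT}\Theta_2,\delta c\ket
 &=-\bra\wh\Gamma,\Theta_2\,\delta c^{\rT}\ket
 =-\bra\wh\Gamma,Y\ket-\bra\wh\Gamma dJ_2,\delta b\ket .
\end{align*}
With these substitutions, the coefficients of $\delta b$ and $\delta e$ in (\ref{blocks}) become (\ref{U}) and (\ref{V}), which proves (\ref{main}).\hfill$\blacksquare$

\end{document}
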